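\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathrm E}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\Lv}{\mathcal L}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Efficient Estimation of ODE Parameters by Finitely Many Quadratures:\\
Possible with Two Compartments, Not Always with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Direct methods such as Holte's bias-corrected least squares estimate the parameters of an ordinary differential equation from a fixed number of cumulative sums. We ask whether such a method can be asymptotically efficient. The systems considered are autonomous, linear in the parameters, and have polynomial or exponential terms. All states are observed on a regular grid in a fixed interval, with Gaussian errors of known covariance. For one or two compartments we give a direct estimator that is efficient along every nonconstant trajectory that identifies the parameters. For three compartments this can be impossible. In the Lorenz system with its classical parameters, started off the equilibria and the $z$-axis, every direct estimator of every nonzero linear combination of the parameters has asymptotic variance strictly above the information bound. In the basic model of viral dynamics, at almost every parameter value and initial state, no direct estimator of the parameter vector is efficient. In every dimension the bound can be approached by increasing the number of sums.
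\end{abstract}

\section{Introduction}

When the parameters of an ordinary differential equation (ODE) enter the vector field linearly, integrating the equation turns estimation into a linear regression whose covariates are cumulative sums of the data. This idea goes back to Himmelblau, Jones and Bischoff \cite{HJB}. It requires no starting values and no numerical solution of the ODE, and such methods are called \emph{direct}. The early versions were neither consistent nor efficient. Holte \cite{Holte} repaired the first defect by correcting the bias of the nonlinear covariates. Her bias-corrected least squares (BCLS) method needs no smoothing, but in her simulations it was less precise than nonlinear least squares. She suggested that other simple modifications might give direct methods further desirable statistical properties.

Other work has obtained the parametric rate from smoothed trajectories \cite{GK,DK} and has improved precision through test functions and weights \cite{BCD,BMD}. Efficiency is known for generalized profiling, which optimizes over a growing spline basis \cite{QZ}. It is also known for the one-step estimator of Dattner and Gugushvili \cite{DG}, which smooths the data and then solves the ODE and its sensitivity equations numerically. These results do not say whether a method as simple as BCLS can be efficient, and we know of no earlier lower bound for the class of direct methods.

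In this paper we show that the answer depends on the number of compartments. We allow any fixed number of nested cumulative sums and elementary operations, together with arbitrary smooth functions of the resulting totals. Under the Gaussian model of Section 2.1, an explicit extension of BCLS is efficient for one or two compartments. This covers both examples in \cite{Holte}. For three or more compartments we give a condition on a polynomial vector field under which no estimator in the class is efficient. We verify it for the Lorenz system on an explicit parameter range, and for a model of viral dynamics at almost every parameter value.

The lower bound has two parts. We first show that the influence function of a direct estimator is obtained from the trajectory by quadratures. We then use differential Galois theory to show that the efficient influence function is not. Applying that theory to variational equations is the method of Morales-Ruiz and Ramis \cite{MR}. The closest work on the geometric side is by Pereira \cite{Pereira} and Jaoui \cite{Jaoui}, who rule out invariant algebraic fields of hyperplanes for generic vector fields. In particular, our hypothesis of an equilibrium lying on no invariant variety is condition (b) of \cite[Theorem D]{Jaoui}. Step I in the proof of Theorem 3 is a variant of their results that needs no non-resonance condition. The efficient estimator combines BCLS with Le Cam's one-step principle and Diliberto's integration of planar variational equations \cite{Dil}. Proofs of the theorems are in the appendix.

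\section{Direct Methods and the Information Bound}

\subsection{Mathematical and Statistical Model}

An \emph{exponential polynomial} is a real linear combination of functions $x^\alpha e^{\lambda\cdot x}$ on $\R^s$, with $x^\alpha$ a monomial and $\lambda\in\R^s$. We make the following assumptions.

\begin{itemize}
\item[(A.1)] \emph{Mean structure.} The vector $X(t)$ of $s$ compartments satisfies
\[
X'=f_\beta(X)=h_0(X)+\sum_{k=1}^m\beta_kh_k(X),\qquad X(0)=\xi,
\]
on a fixed interval $[0,T]$. The coordinates of the known maps $h_k$ are exponential polynomials. The unknown parameter is $\theta=(\beta,\xi)$, or $\theta=\beta$ if $\xi$ is known.
\item[(A.2)] \emph{Observations.} We observe $Y_i=X(t_i)+\epsilon_i$ at $t_i=i\Delta$, $i=1,\dots,n$, where $\Delta=T/n$. The errors are independent $N(0,\Sigma)$, with $\Sigma$ known and positive definite.
\item[(A.3)] \emph{Identifiability.} The trajectory is not constant, and the functions $h_1(X(\cdot)),\dots,h_m(X(\cdot))$ are linearly independent.
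\end{itemize}

Write $f=f_\beta$, $F(t)=f(X(t))$ and $J(t)=\partial f(X(t))$, where $\partial$ denotes the Jacobian in the state. Let $H$ be the matrix with columns $h_1,\dots,h_m$, and let $H_+=\partial f_\beta/\partial\theta$, which is $H$ padded with zero columns for $\xi$. The sensitivity matrix $S=\partial X/\partial\theta$ and the information matrix $\I$ satisfy
\begin{equation}\label{sens}
S'=JS+H_+(X),\qquad \I=\int_0^TS^\top\Sigma^{-1}S\,dt .
\end{equation}
By (A.3), $\I$ is positive definite. With errors scaled by $\Delta^{-1/2}$, the information bound for $c^\top\theta$ is $c^\top\I^{-1}c$.

For an exponential polynomial $g$, put $\bar g(x)=\E g(x+\epsilon)$ and $g^\star(y)=\E g(y+\sqrt{-1}\,\epsilon)$. Both are exponential polynomials, and $\E g^\star(x+\epsilon)=g(x)$, as one sees by taking $g=e^{\lambda\cdot x}$ and differentiating in $\lambda$ \cite{Stef}. Thus $g^\star$ is the bias correction required by BCLS.

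\subsection{Direct Estimators}

A \emph{recipe} is a finite list of columns $U=(U_0,\dots,U_n)$. Each column is formed from earlier columns $U^1,U^2,\dots$ by one of the following rules.

\begin{itemize}
\item[(D.1)] \emph{Weights.} $U_i=\phi(t_i)$, where $\phi$ is piecewise $C^1$ on $[0,T]$, and is analytic and elementary off a finite set.
\item[(D.2)] \emph{Pointwise operations.} $U_i$ is $U^1_i+U^2_i$, $U^1_iU^2_i$, $1/U^1_i$, $\exp U^1_i$, $\log |U^1_i|$, $\sin U^1_i$ or $\cos U^1_i$.
\item[(D.3)] \emph{Quadratures.} $U_i=\Delta\sum_{j=1}^iU^1_jg(Y_j)$, where $g$ is an exponential polynomial.
\item[(D.4)] \emph{Functions of totals.} $U_i=G(U^1_n,\dots,U^k_n)$ for all $i$.
\end{itemize}

The list and the functions $\phi,g,G$ do not depend on $n$. Each column has a noise-free version $u(t)=u(t;\theta)$, formed by the same rules with $\int_0^tu^1\bar g(X)\,d\tau$ in (D.3). We require that the noise-free arguments of reciprocals and logarithms be bounded away from zero, and that $G$ be $C^1$ near its noise-free argument. The recipe is then well defined with probability tending to one, and $U_n\to u(T;\theta)$ in probability; see (\ref{expand}) below.

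We call $U_n$ a \emph{direct estimator of $c^\top\theta$ at $\theta$} if $u(T;\vartheta)=c^\top\vartheta$ for all $\vartheta$ near $\theta$, that is, if it is consistent near $\theta$. Direct estimators of vectors are defined coordinatewise.

The class contains BCLS. It also contains weighted and multistage versions, regressions on finitely many elementary test functions, and methods that feed fitted values or estimates back into new sums. The function $G$ need not have a closed form. The recipe may even be tuned to the point $\theta$ at which it is judged.

Let $K$ be the differential field generated by $\C$ and the coordinates of $X$. A function is \emph{Liouvillian} if its germ at some $t_*\in(0,T)$ lies in a field of meromorphic germs obtained from $K$ by adjoining, finitely many times, an algebraic element, an integral, or the exponential of an integral. A vector is Liouvillian if its coordinates lie in one such field. The trajectory itself need not have a closed form.

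\begin{theorem}
Assume (A.1)--(A.3), and let $U_n$ be a direct estimator of $c^\top\theta$ at $\theta$. Then:
\begin{itemize}
\item[I] $\Delta^{-1/2}(U_n-c^\top\theta)$ converges in law to $N(0,\V)$, with $\V\ge c^\top\I^{-1}c$.
\item[II] If $\V=c^\top\I^{-1}c$, then $v_c=S\I^{-1}c$ is Liouvillian.
\end{itemize}
\end{theorem}

In the case of equality we call the estimator \emph{efficient at $\theta$}. An estimator of a vector is efficient if all its linear combinations are.

\subsection{Estimation Algorithm}

For $s\le2$, the equation $\Phi'=J\Phi$ has an invertible matrix solution given by quadratures. Put $W(t)=\exp\int_0^t\tr J$. If $s=1$, take $\Phi=W$. If $s=2$, let $F^\perp=(-F_2,F_1)^\top$ and, following \cite{Dil}, take
\begin{equation}\label{dil}
\Phi=\Big[\,F,\ \ \gamma F+\frac{WF^\perp}{|F|^2}\Big],\qquad
\gamma(t)=\int_0^t W\,\frac{F^\top(J+J^\top)F^\perp}{|F|^4}\,d\tau .
\end{equation}
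By (A.3), $F$ never vanishes. The estimator has four steps. If $\xi$ is known, it replaces $\wt\xi$ throughout.

\begin{enumerate}
\item Compute the BCLS estimate $\wt\theta$ by regressing $Y_i-\Delta\sum_{j\le i}h_0^\star(Y_j)$ on $\Delta\sum_{j\le i}H^\star(Y_j)$, with intercept $\xi$. The fitted trajectory is $\wt X_i=\wt\xi+\Delta\sum_{j\le i}f^\star_{\wt\beta}(Y_j)$.
\item Obtain $\wt\Phi_i$ from the formula for $\Phi$, using $\wt\beta$, $\wt X$ and cumulative sums. Put
\[
\wt S_i=\wt\Phi_i\Big\{\wt\Phi_0^{-1}S(0)+\Delta\sum_{j\le i}\wt\Phi_j^{-1}H_+(\wt X_j)\Big\},
\]
where $S(0)=\partial\xi/\partial\theta$ is a known constant matrix.
\item Correct the fitted trajectory:
\[
\wh X_i=\wt X_i+\wt\Phi_i\,\Delta\sum_{j\le i}\wt\Phi_j^{-1}\big\{f_{\wt\beta}(\wt X_j)-f^\star_{\wt\beta}(Y_j)\big\}.
\]
\item Perform a second linear regression:
\begin{equation}\label{second}
\wh\theta=\wt\theta+\Big(\sum_i\wt S_i^\top\Sigma^{-1}\wt S_i\Big)^{-1}\sum_i\wt S_i^\top\Sigma^{-1}(Y_i-\wh X_i).
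\end{equation}
\end{enumerate}

For general $s$, replace steps 2 and 3 by $k$ Picard passes. Start from $X^{(0)}=\wt X$ and $S^{(0)}=0$, and set
\[
X^{(r+1)}_i=\wt\xi+\Delta\sum_{j\le i}f_{\wt\beta}(X^{(r)}_j),\qquad
S^{(r+1)}_i=S(0)+\Delta\sum_{j\le i}\big\{\partial f_{\wt\beta}(\wt X_j)S^{(r)}_j+H_+(\wt X_j)\big\}.
\]
Let $\wh\theta^{(k)}$ be (\ref{second}) computed with $X^{(k)}$ and $S^{(k)}$.

\begin{theorem}
Assume (A.1)--(A.3). Then:
\begin{itemize}
\item[I] If $s\le2$, then $\wh\theta$ is a direct estimator and is efficient at $\theta$.
\item[II] For any $s$ and all sufficiently large $k$, $\wh\theta^{(k)}$ is a direct estimator at $\theta$. For any $L>\max_t\|J(t)\|$, its asymptotic covariance is $\I^{-1}+O\{(LT)^{2k}/(k!)^2\}$ as $k\to\infty$.
\end{itemize}
\end{theorem}

\subsection{A Lower Bound for Three or More Compartments}

By Theorem 2, the infimum of $\V$ over direct estimators is always the information bound. We now give conditions under which it is not attained.

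Let the $h_k$ be polynomials. An \emph{invariant variety} is an irreducible algebraic subset of $\C^s$ preserved by the local complex flow of $f$. An equilibrium $e\in\C^s$ is \emph{simple} if $A=\partial f(e)$ is nonsingular. It then continues analytically in $\beta$, and so does $A=A(\beta)$. We call a simple equilibrium \emph{free} if it lies on no invariant variety of dimension $1,\dots,s-1$. The trajectory is \emph{Zariski dense} if no nonzero polynomial vanishes along it.

\begin{theorem}
Assume (A.1)--(A.3) with polynomial $h_k$ and $s\ge3$. Suppose that $f_\beta$ has a free equilibrium and that the trajectory is Zariski dense. Then:
\begin{itemize}
\item[I] If $\xi$ is unknown, no direct estimator of $\theta$ is efficient at $\theta$.
\item[II] Let $\xi$ be known or unknown, and suppose some direct estimator of $c^\top\theta$ is efficient at $\theta$. Let $a$ be the $\beta$-part of $\I^{-1}c$. At each simple equilibrium lying on no invariant hypersurface, the derivative $\dot A$ of $A(\beta)$ in the direction $a$ satisfies
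\begin{equation}\label{iso}
\dot A=\mu A+NA-AN
\end{equation}
for some complex number $\mu$ and matrix $N$.
\end{itemize}
\end{theorem}

Equation (\ref{iso}) says that, to first order, a change of $\beta$ in the direction $a$ only conjugates and rescales the linearization. The next result shows that checking a single parameter value, which need not be physically meaningful, settles almost all of them.

\begin{theorem}
Let $s\ge3$, let the $h_k$ be polynomials, and let $h_1,\dots,h_m$ be linearly independent. Suppose that for one $\beta^0\in\C^m$ there is a free equilibrium along whose continuation $r(\beta)=(\tr A)^s/\det A$ is not constant. Then for Lebesgue almost every $(\beta,\xi)\in\R^{m+s}$, and any $T$ and $\Sigma$ as in (A.1) and (A.2), condition (A.3) holds and no direct estimator of $\beta$ is efficient at that point. This holds whether $\xi$ is known or unknown.
\end{theorem}

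\section{Example: Systems with One or Two Compartments}

\subsection{Logistic growth}

On the logarithmic scale, the first example of \cite{Holte} is $X'=\beta_1-\beta_2e^X$. Here $\Sigma$ is a scalar, and the corrected covariate is built from $e^{Y_j-\Sigma/2}$. Every nonconstant trajectory satisfies (A.3), so $\wh\theta$ is efficient.

The gain over BCLS can be arbitrarily large. Let $z(t)$ be the noise-free covariate vector in step 1, and put $\ell=c^\top(\int_0^T zz^\top)^{-1}z$ for $c\ne0$. This function is nonzero and does not depend on $\Sigma$. The regression residual at the true parameter is
\[
\epsilon_i+\beta_2\Delta\sum_{j\le i}e^{X(t_j)}(e^{\epsilon_j-\Sigma/2}-1)+O(\Delta).
\]
Exchanging the order of summation shows that $c^\top\wt\theta$ has influence function
\[
\ell(t)\,\epsilon+\beta_2e^{X(t)}\Big(\int_t^T\ell\Big)(e^{\epsilon-\Sigma/2}-1).
\]
The part of $e^{\epsilon-\Sigma/2}-1$ orthogonal to $\epsilon$ has variance $e^\Sigma-1-\Sigma$. By (\ref{pyth}) in the appendix, the asymptotic variance of BCLS is therefore at least
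\[
c^\top\I^{-1}c+(e^\Sigma-1-\Sigma)\,\beta_2^2\int_0^Te^{2X(t)}\Big(\int_t^T\ell\Big)^2dt .
\]
The first term is proportional to $\Sigma$. For $\beta_2\neq0$, the efficiency of BCLS is thus below one, and it tends to zero as $\Sigma$ grows.

\subsection{The FitzHugh--Nagumo system}

The second example of \cite{Holte} is $V'=C(V-V^3/3+R)$, $R'=-(V-a+bR)/C$. It has the form (A.1) with $\beta=(C,1/C,a/C,b/C)$. Along a nonconstant trajectory $V$ is nonconstant, and the cubic term prevents $R$ from being an affine function of $V$. Hence (A.3) holds, and $\wh\theta$ is efficient for the model with four free coefficients.

One more regression imposes the constraint $\beta_1\beta_2=1$. Write $\theta=\theta(\nu)$ with $\nu=(C,a,b,\xi)$ and $\Lambda=\partial\theta/\partial\nu$. Put $\wt\nu=(\wh\beta_1,\wh\beta_1\wh\beta_3,\wh\beta_1\wh\beta_4,\wh\xi)$, $\wt\Lambda=\Lambda(\wt\nu)$ and $\wt\I=\Delta\sum_i\wt S_i^\top\Sigma^{-1}\wt S_i$. Then
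\[
\wt\nu+(\wt\Lambda^\top\wt\I\wt\Lambda)^{-1}\wt\Lambda^\top\wt\I\{\wh\theta-\theta(\wt\nu)\}
\]
is formed by (D.4). By the delta method its asymptotic covariance is $(\Lambda^\top\I\Lambda)^{-1}$, the information bound for $\nu$.

\section{Example 2: Nonlinear Systems with Three Compartments}

\subsection{The Lorenz system}

The equations of Lorenz \cite{Lorenz} are
\[
x'=\sigma(y-x),\qquad y'=\rho x-y-xz,\qquad z'=xy-bz,
\]
with $\beta=(\sigma,\rho,b)$. The following range includes the classical values $(10,28,8/3)$.

\begin{theorem}
Assume (A.2), with any $T$ and $\Sigma$. Let $\sigma>1$, $\rho>1$ and $0<b<2\sigma$, and let $\xi$ be neither an equilibrium nor a point of the $z$-axis. Then (A.3) holds. For every nonzero $c\in\R^3$, every direct estimator of $c^\top\beta$ has asymptotic variance strictly above the information bound, whether $\xi$ is known or unknown.
\end{theorem}

The proof shows that $v_c$ is not Liouvillian. Appending independently observed compartments with $X_q'=0$ leaves $K$ unchanged and pads $v_c$ with zeros. By Theorem 1, efficient direct estimation therefore fails for some model in every dimension $s\ge3$.

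\subsection{Viral dynamics}

The basic model for uninfected cells $x$, infected cells $y$ and free virus $z$ \cite{NM} is
\begin{equation}\label{virus}
x'=\beta_1-\beta_2x-\beta_3xz,\qquad y'=\beta_3xz-\beta_4y,\qquad z'=\beta_5y-\beta_6z .
\end{equation}
Its only nonlinearity is the product $xz$, for which $(xz)^\star=xz$ when $\Sigma$ is diagonal. Consistency then needs no bias correction at all, but efficiency is still out of reach.

\begin{theorem}
For almost every $(\beta,\xi)\in\R^9$, and any $T$ and $\Sigma$ as in (A.1) and (A.2), no direct estimator of $\beta$ in (\ref{virus}) is efficient at that point, whether $\xi$ is known or unknown.
\end{theorem}

\section{Discussion}

Under (A.1)--(A.3) with at most two compartments, BCLS can be improved all the way to efficiency. The improved estimator uses two regressions and a fixed number of cumulative sums. It needs no bandwidth, starting value or ODE solver. In the examples with three compartments, no choice of corrections, weights or further stages allowed by (D.1)--(D.4) achieves this.

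The threshold has a simple source. The velocity $F$ always solves the variational equation $v'=Jv$, which lowers its order by one. In the plane a scalar equation remains, and quadratures solve it. From three compartments on, the remaining system need not have any nonzero Liouvillian solution.

The lower bound concerns recipes that do not change with $n$. It does not cover shrinking bandwidths, growing bases or time-stepping of the sensitivity equations, and so it is compatible with \cite{QZ,DG}. It is a strict inequality for each recipe. Theorem 2 shows that no gap can hold uniformly over all recipes. We have not determined how fast the smallest loss decreases with the length of the recipe, and all our comparisons are asymptotic.

\section{Appendix}

Remainder terms indexed by $i$ or $j$ are uniform in that index.

\subsection*{Proof of Theorem 1}

\subsubsection*{I\ \ Expansion of the columns}

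Fix $t_*$ outside the exceptional sets in (D.1). Let $\Lv$ be the ring of real piecewise $C^1$ functions on $[0,T]$ that are analytic and Liouvillian at $t_*$. It contains the weights $\phi$ and all exponential polynomials in $X$. It is closed under integration from $0$ and under the permitted operations in (D.2).

For an exponential polynomial $g$, the variables $\eta^g_j=g(Y_j)-\bar g(X(t_j))$ are independent and centered, with uniformly bounded moments of each order. For $\gamma\in\Lv$, define a partial sum and its deterministic companion by
\[
M(t_i)=\Delta\sum_{j\le i}\gamma(t_j)\eta_j^g,\qquad
M^\circ(t)=\int_0^t\gamma\,\nabla\bar g(X)^\top S\,d\tau .
\]
Doob's inequality gives $\max_i|M(t_i)|=O_p(\Delta^{1/2})$.

We claim that each column has $u\in\Lv$, and that there are finitely many such sums $M_l$ and functions $p_l,q_l\in\Lv$ with
\begin{align}
U_i&=u(t_i)+\sum_l\{p_l(t_i)M_l(t_i)+q_l(t_i)M_l(T)\}+o_p(\Delta^{1/2}),\label{expand}\\
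\frac{\partial u}{\partial\theta}(t)&=\sum_l\{p_l(t)M_l^\circ(t)+q_l(t)M^\circ_l(T)\}.\label{deriv}
\end{align}
The derivative is taken in the supremum norm.

First note that (\ref{expand}) implies, for every $g$,
\begin{equation}\label{cross}
\Delta\sum_{j\le i}\{U_j-u(t_j)\}\eta_j^g=o_p(\Delta^{1/2}).
\end{equation}
Indeed, $\Delta\sum_{j\le i}p_l(t_j)M_l(t_{j-1})\eta^g_j$ is a martingale with variance $O(\Delta^2)$, and replacing $M_l(t_{j-1})$ by $M_l(t_j)$ changes it by $O_p(\Delta)$. The terms with $M_l(T)$ are products of two factors of order $O_p(\Delta^{1/2})$. The remainder contributes at most $o_p(\Delta^{1/2})\,\Delta\sum_j|\eta_j^g|$.

We prove the claim by induction along the recipe. It is trivial for (D.1). For (D.2) and (D.4), first order Taylor expansion and the chain rule give (\ref{expand}) and (\ref{deriv}) with the same coefficients, and these lie in $\Lv$. For (D.3), apply (\ref{cross}) to $U^1$. Riemann sums of piecewise $C^1$ functions have error $O(\Delta)$, so
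\[
U_i-u(t_i)=\Delta\sum_{j\le i}u^1(t_j)\eta^g_j+\Delta\sum_{j\le i}\{U_j^1-u^1(t_j)\}\bar g(X(t_j))+o_p(\Delta^{1/2}).
\]
The first term is a sum of type $M$. In the second, insert the expansion of $U^1$. A term $q(t_j)M(T)$ gives $M(T)\int_0^{t_i}q\bar g(X)+O_p(\Delta)$. For a term $p(t_j)M(t_j)$, put $\alpha(t)=\int_0^tp\bar g(X)$, which lies in $\Lv$. Summation by parts gives
\[
\Delta\sum_{j\le i}p(t_j)\bar g(X(t_j))M(t_j)=\alpha(t_i)M(t_i)-\sum_{j\le i}\alpha(t_j)\{M(t_j)-M(t_{j-1})\}+O_p(\Delta).
\]
The last sum is of type $M$, with $\gamma$ replaced by $\alpha\gamma$. This proves (\ref{expand}). Differentiating $u=\int_0^tu^1\bar g(X)$ and using $\int_0^t\alpha'M^\circ=\alpha M^\circ-\int_0^t\alpha\,dM^\circ$ gives (\ref{deriv}) with the same coefficients.

\subsubsection*{II\ \ The asymptotic variance}

Take $i=n$ in (\ref{expand}) and absorb constants into the $\gamma_l$. Then
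\[
U_n-c^\top\theta=\Delta\sum_j\psi(t_j,\epsilon_j)+o_p(\Delta^{1/2}),\qquad
\psi(t,\epsilon)=\sum_l\gamma_l(t)\{g_l(X(t)+\epsilon)-\bar g_l(X(t))\}.
\]
Lyapunov's theorem gives asymptotic normality, with $\V=\int_0^T\var\psi\,dt$. Put $w=\sum_l\gamma_l\nabla\bar g_l(X)$, whose coordinates lie in $\Lv$. Consistency near $\theta$ and (\ref{deriv}) give $\int_0^T w^\top S=c^\top$. Gaussian integration by parts gives $\E(\epsilon\psi)=\Sigma w$, so $\psi-w^\top\epsilon$ is uncorrelated with $\epsilon$. Since $\int w^\top v_c=\int v_c^\top\Sigma^{-1}v_c=c^\top\I^{-1}c$, we obtain
\begin{equation}\label{pyth}
\V=c^\top\I^{-1}c+\int_0^T(\Sigma w-v_c)^\top\Sigma^{-1}(\Sigma w-v_c)\,dt+\int_0^T\var(\psi-w^\top\epsilon)\,dt .
\end{equation}
This proves the inequality. Equality forces $v_c=\Sigma w$ near $t_*$, so $v_c$ is Liouvillian. \qed

\subsection*{Proof of Theorem 2}

\subsubsection*{I\ \ Efficiency for $s\le2$}

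We first check (\ref{dil}). Let $Q=F^\perp/|F|^2$, so that $\det[F,Q]=1$ and $F^\top Q=0$. Differentiate these two identities, using $F'=JF$. The first shows that $(\tr J)Q+Q'-JQ$ is parallel to $F$. The second shows that its inner product with $F$ is $-F^\top(J+J^\top)Q$. Hence $\gamma F+WQ$ solves $v'=Jv$, and $\det\Phi=W>0$.

By (A.3), the noise-free normal equations of step 1 are nonsingular and have solution $\theta$. All four steps are therefore permitted by (D.1)--(D.4). The noise-free versions of $\wt X,\wt\Phi,\wt S,\wh X,\wh\theta$ are $X,\Phi,S,X,\theta$, at $\theta$ and at all nearby parameters. Thus $\wh\theta$ is direct, and (\ref{expand}) and (\ref{cross}) apply to all these columns.

Put $R_i=\wt X_i-X(t_i;\wt\theta)$ and $d_j=f_{\wt\beta}(\wt X_j)-f^\star_{\wt\beta}(Y_j)$. Then $R_0=0$ and $R_i=O_p(\Delta^{1/2})$. Moreover,
\[
R_j-R_{j-1}=\Delta f^\star_{\wt\beta}(Y_j)-\Delta f_{\wt\beta}(X(t_j;\wt\theta))+O_p(\Delta^2)
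=\Delta J(t_j)R_j-\Delta d_j+O_p(\Delta^2).
\]
The matrix $\Psi=\Phi^{-1}$ satisfies $\Psi'=-\Psi J$. Hence
\[
\Psi(t_j)R_j-\Psi(t_{j-1})R_{j-1}=-\Delta\Psi(t_{j-1})d_j+O_p(\Delta^2).
\]
Summing, and using $\Delta\sum_j|d_j|=O_p(1)$, gives
\[
\Delta\sum_{j\le i}\Psi(t_j)d_j=-\Psi(t_i)R_i+O_p(\Delta).
\]
Now $d_j$ differs from $-\{f_\beta^\star(Y_j)-F(t_j)\}$ by at most $O_p(\Delta^{1/2})(1+\|H^\star(Y_j)\|)$. By (\ref{cross}), replacing $\Psi(t_j)$ by $\wt\Phi_j^{-1}$ changes the sum by $o_p(\Delta^{1/2})$. Therefore $\wh X_i=\wt X_i-R_i+o_p(\Delta^{1/2})$, and
\[
Y_i-\wh X_i=\epsilon_i-S(t_i)(\wt\theta-\theta)+o_p(\Delta^{1/2}).
\]
Insert this in (\ref{second}) and apply (\ref{cross}) to $\wt S$. The result is
\[
\wh\theta-\theta=\Delta\sum_i\Gamma(t_i)\epsilon_i+o_p(\Delta^{1/2}),\qquad \Gamma=\I^{-1}S^\top\Sigma^{-1},
\]
which has asymptotic covariance $\I^{-1}$.

\subsubsection*{II\ \ Approximation for any $s$}

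Put $\delta_k=(LT)^k/k!$. The noise-free version of $X^{(k)}$ is $X$. That of $S^{(k)}$ is the Picard iterate $S_k$ of (\ref{sens}), and $\sup_t\|S_k-S\|=O(\delta_k)$. For large $k$ the matrix
\[
\Gamma_k=\Big(\int_0^TS_k^\top\Sigma^{-1}S_k\Big)^{-1}S_k^\top\Sigma^{-1}
\]
is defined and $\sup_t\|\Gamma_k-\Gamma\|=O(\delta_k)$. In particular $\wh\theta^{(k)}$ is direct.

With probability tending to one, $R^{(r)}_i=X_i^{(r)}-X(t_i;\wt\theta)$ satisfies $|R_i^{(r+1)}|\le L\Delta\sum_{j\le i}|R_j^{(r)}|+O(\Delta)$. For fixed $k$ this gives $\max_i|R^{(k)}_i|\le\delta_k\max_i|R_i|+o_p(\Delta^{1/2})$. By (\ref{cross}),
\begin{align*}
\wh\theta^{(k)}-\theta-\Delta\sum_i\Gamma(t_i)\epsilon_i
={}&\Delta\sum_i(\Gamma_k-\Gamma)(t_i)\epsilon_i+\Big(\int_0^T(\Gamma-\Gamma_k)S\Big)(\wt\theta-\theta)\\
&-\Delta\sum_i\Gamma_k(t_i)R_i^{(k)}+o_p(\Delta^{1/2}).
\end{align*}
Write the left side as $\Delta^{1/2}\Xi_k$. The bounds above give a constant $C$, independent of $k$, with $\limsup_nP(|\Xi_k|>C\delta_k)\le1/2$. By the proof of Theorem 1, $c^\top\Xi_k$ is asymptotically centered normal with variance $\int\var(\psi-v_c^\top\Sigma^{-1}\epsilon)\,dt$. By (\ref{pyth}) this variance equals $\V-c^\top\I^{-1}c$, which must therefore be $O(\delta_k^2)$ uniformly over unit vectors $c$. \qed

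\subsection*{Proof of Theorem 3}

Since the trajectory is Zariski dense, $K$ is the rational function field $\C(x_1,\dots,x_s)$ with the derivation $D=f\cdot\nabla$. We write $[f,u]=Du-(\partial f)u$. Recall that the Zariski closure of an orbit of an algebraic vector field is irreducible and invariant, and that the components of an invariant algebraic set are invariant. We use four further known facts.

\begin{itemize}
\item[(F.1)] If a homogeneous linear differential system over $K$ has a nonzero Liouvillian solution, then it has a nonzero solution whose coordinate ratios are algebraic over $K$. For a scalar equation the statement is that some solution $y\ne0$ in the Picard--Vessiot field has $y'/y$ algebraic over $K$ \cite{Singer}, \cite[Proposition 1.45]{PS}. The cyclic vector lemma \cite[Chapter 2]{PS} gives the version for systems.
\item[(F.2)] Let $e$ be a simple equilibrium and $1\le q<s$. A holomorphic $q$-vector field $\omega$ near $e$ with $f\wedge\omega=0$ equals $f\wedge u$ for a holomorphic $(q-1)$-vector field $u$ near $e$. This is de Rham's division lemma \cite{dR}, and it applies because $f_1,\dots,f_s$ are local coordinates.
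\item[(F.3)] A meromorphic function on a punctured ball in $\C^s$, $s\ge2$, extends meromorphically to the ball (Levi's theorem \cite{GR}).
\item[(F.4)] The set where a holomorphic $s\times2$ matrix has rank at most one has codimension at most $s-1$ at each of its points. Indeed, it is the preimage of a variety of codimension $s-1$ in the space of matrices.
\end{itemize}

\subsubsection*{I\ \ There is no algebraic field of invariant planes}

Let $v$ be a complex solution of $v'=Jv$ near $t_*$ that is not a constant multiple of $F$. Since $F$ solves the same equation, $F(t)$ and $v(t)$ span a plane $\Pi(t)$ for every $t$. \emph{We claim that the coordinate ratios of $F\wedge v$ are not all algebraic over $K$.}

Suppose they are. Let $\mathrm{Gr}$ be the Grassmannian of two-dimensional subspaces of $\C^s$. The flow $\varphi_\tau$ of $f$ lifts to $(x,\Pi)\mapsto(\varphi_\tau(x),\partial\varphi_\tau(x)\Pi)$, which is the flow of an algebraic vector field on $\C^s\times\mathrm{Gr}$. Let $Z$ be the Zariski closure of the orbit $(X(t),\Pi(t))$. Then $Z$ is irreducible and invariant, and $f(x)\in\Pi$ on $Z$. Its function field is algebraic over $K$, so $\dim Z=s$. The projection $\pi:Z\to\C^s$ is proper and surjective.

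Let $\mathcal B$ be the image under $\pi$ of the set where $Z$ is singular or $\pi$ is not a local isomorphism. By properness and generic smoothness, $\mathcal B$ is an algebraic set different from $\C^s$. It is invariant, because the lifted flow preserves $Z$ and covers $\varphi_\tau$. If $e$ is the free equilibrium, no component of $\mathcal B$ of positive dimension contains $e$. So $\pi$ is a finite covering over a small punctured ball about $e$. That set is simply connected, and the covering has a holomorphic section. We obtain a holomorphic field of planes $\Pi(x)\ni f(x)$ on the punctured ball.

By (F.3), the ratios of its Pl\"ucker coordinates are meromorphic at $e$. Clear denominators in the factorial ring of holomorphic germs at $e$. This gives a holomorphic bivector $\omega$ that represents $\Pi$ and whose coordinates have no common factor. Near any point other than $e$, $\omega$ is a holomorphic function times a nonvanishing representative of $\Pi$, so its zero set there is empty or a hypersurface. If zeros accumulated at $e$, the zero set would contain a hypersurface through $e$, and the coordinates would have a common factor. Hence $\omega\neq0$ on a punctured neighborhood of $e$.

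On the other hand $f\wedge\omega=0$. Since $s\ge3$, (F.2) gives $\omega=f\wedge u$. Thus $\omega(e)=0$, and by (F.4) the zero set of $\omega$ has positive dimension at $e$. This contradiction proves the claim.

\subsubsection*{II\ \ Liouvillian solutions of the sensitivity equation}

Let $h$ be a polynomial vector field, and let $v$ be a Liouvillian solution of $v'=Jv+h(X)$. We show:
\begin{itemize}
\item[(i)] if $h=0$, then $v$ is a constant multiple of $F$;
\item[(ii)] in general, there is a rational vector field $u$ with $f\wedge([f,u]-h)=0$.
\end{itemize}

Let $\mathsf P$ be the projection along $F$ onto the vectors with first coordinate zero. Its entries lie in $K$; note that $f_1\not\equiv0$ because $f$ has a simple equilibrium. Consider the system of order $s$
\begin{equation}\label{reduced}
y'=\mathsf P\{Jy+\kappa h(X)\},\qquad\kappa'=0,\qquad y=(0,y_2,\dots,y_s)^\top .
\end{equation}
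If $\kappa$ is constant and $w'=Jw+\kappa h(X)$, then $(\mathsf Pw,\kappa)$ solves (\ref{reduced}). Such pairs $(w,\kappa)$ form a space of dimension $s+1$, and the kernel of this map is spanned by $(F,0)$. So they give all solutions of (\ref{reduced}). Since $F\wedge \mathsf Pw=F\wedge w$, step I shows that no nonzero solution with $\kappa=0$ has algebraic coordinate ratios.

Applying (F.1) to the subsystem $\kappa=0$ proves (i). For (ii), $(\mathsf Pv,1)$ is a Liouvillian solution of (\ref{reduced}). By (F.1) some nonzero solution $(y,\kappa)$ has algebraic coordinate ratios, and necessarily $\kappa\ne0$. Then $y/\kappa$ is algebraic over $K$ and solves (\ref{reduced}) with $\kappa=1$. The derivation extends uniquely to algebraic extensions, so the Galois conjugates of $y/\kappa$ solve the same equation. Their average $u$ lies in $K^s$ and satisfies $\mathsf P([f,u]-h)=0$. This is (ii).

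Conclusion I of the theorem follows. Choose $\zeta\in\R^s$ not parallel to $f(\xi)$, and choose $c$ with $\I^{-1}c=(0,\zeta)$. Then $v_c'=Jv_c$ and $v_c(0)=\zeta$. By (i), $v_c$ is not Liouvillian, and Theorem 1 applies.

\subsubsection*{III\ \ The condition at an equilibrium}

Under the hypothesis of conclusion II, $v_c$ is Liouvillian by Theorem 1. By (\ref{sens}) it solves $v'=Jv+h(X)$ with $h=Ha$. Take $u$ from (ii) and put $\omega=f\wedge u$. The Lie derivative of $\omega$ along $f$ is $f\wedge[f,u]=f\wedge h$. In coordinates,
\[
D\omega=\mathsf M\omega+f\wedge h
\]
for a polynomial matrix $\mathsf M$. Suppose that the largest pole order of the coordinates of $\omega$ along an irreducible hypersurface $\{P=0\}$ is $k\ge1$. The right side has pole order at most $k$. The left side has pole order $k+1$ unless $P$ divides $DP$. So the hypersurface is invariant.

Let $e$ now be a simple equilibrium on no invariant hypersurface. Then $\omega$ is holomorphic at $e$. By (F.2) we may replace $u$ by a field holomorphic at $e$ without changing $\omega$. We still have $f\wedge([f,u]-h)=0$, so (F.2) gives a holomorphic function $\lambda$ with
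\[
h=(\partial u)f-(\partial f)u+\lambda f .
\]
At $e$ this reads $h(e)=-Au(e)$. The derivative of the equilibrium in the direction $a$ is therefore $-A^{-1}h(e)=u(e)$. Differentiating the display at $e$ gives
\[
\dot A=\partial h(e)+\partial^2f(e)[u(e),\cdot\,]=\partial u(e)A-A\,\partial u(e)+\lambda(e)A,
\]
which is (\ref{iso}). \qed

\subsection*{Proof of Theorem 4}

Let $B_d\subset\C^m\times\C^s$ be the set of $(\beta,x)$ such that $x$ lies on an invariant variety of $f_\beta$ of positive dimension, contained in a hypersurface of degree at most $d$. We first show that $B_d$ is algebraic. Let $[P]$ range over the projective space of nonzero polynomials of degree at most $d$, and consider the algebraic set
\[
\mathcal W=\{(\beta,[P],x):(f_\beta\cdot\nabla)^jP(x)=0\text{ for all }j\ge0\}.
\]
Its fiber over $(\beta,[P])$ is the largest invariant subset of $\{P=0\}$. By upper semicontinuity of fiber dimension, the points of $\mathcal W$ at which the fiber has positive local dimension form a Zariski closed set. Its projection along the projective factor is closed and equals $B_d$.

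Let $e^0$ be the given free equilibrium. No $B_d$ contains $(\beta^0,e^0)$, so each $B_d$ meets $\R^{m+s}$ in a null set. For almost every $(\beta,\xi)$ we therefore have $f_\beta(\xi)\ne0$ and $(\beta,\xi)\notin\bigcup_dB_d$. The trajectory is then Zariski dense, which also gives (A.3).

Let $\mathcal E$ be the irreducible component of $\{(\beta,x):f_\beta(x)=0\}$ through $(\beta^0,e^0)$. It has dimension $m$, and its projection contains a nonempty Zariski open subset of $\C^m$. Remove from $\mathcal E$ the sets $B_d$, the set $\det A=0$, and the set where $\partial r/\partial\beta=0$. Each meets $\mathcal E$ within an algebraic set of dimension less than $m$. So for almost every real $\beta$ there is a free equilibrium at which $\partial r/\partial\beta\ne0$.

Suppose a direct estimator of $\beta$ were efficient at such a $(\beta,\xi)$. The $\beta$-block of $\I^{-1}$ is invertible, so Theorem 3 gives (\ref{iso}) for every $a\in\R^m$. Under (\ref{iso}), the derivatives of $\tr A$ and $\det A$ are $\mu\tr A$ and $s\mu\det A$. Hence $r$ has derivative zero in every direction, a contradiction. \qed

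\subsection*{Proofs of Theorems 5 and 6}

\subsubsection*{I\ \ Branches of an invariant curve}

Consider an invariant algebraic curve on which $f$ does not vanish identically. At a point of its compact Riemann surface, with local coordinate $\zeta$, we have $D=\zeta^{1-k}\chi(\zeta)\,d/d\zeta$ for an integer $k$ and a holomorphic $\chi$ with $\chi(0)\ne0$. There are two cases.
\begin{itemize}
\item[(a)] If $k\le0$, then $D$ does not lower the order of any meromorphic function.
\item[(b)] If $k\ge1$, then $t=\int_0^\zeta\zeta^{k-1}\chi^{-1}d\zeta$ satisfies $Dt=1$, and $t^{1/k}$ is a local coordinate. The coordinates of the curve are Laurent series in $t^{1/k}$ that solve the ODE.
\end{itemize}
In case (b), orders are measured in $t$ and $\Res$ denotes the coefficient of $t^{-1}$. The residue of a derivative is zero. In each example we show that one coordinate has no poles and so is constant on the curve.

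\subsubsection*{II\ \ Invariant varieties of the Lorenz system}

The invariant surfaces were classified by Llibre and Zhang \cite{LZ} and Swinnerton-Dyer \cite{SD}. For real parameters with $\sigma\neq0$, a nonconstant polynomial $P$ dividing $DP$ exists only if
\[
b=2\sigma,\quad\text{or}\quad(\sigma,b)\in\{(\tfrac13,0),(1,1),(1,4)\},\quad\text{or}\quad(b,\rho)\in\{(1,0),(6\sigma-2,2\sigma-1)\}.
\]
Complex $P$ are covered by passing to $P\bar P$. None of these cases occurs in the range of Theorem 5.

We next show that the $z$-axis is the only invariant curve. There are only three equilibria, so step I applies. If $x\equiv0$ on the curve, then $y\equiv0$ and the curve is the $z$-axis. Suppose $x\not\equiv0$. In case (a), the equation $y=x+x'/\sigma$ gives $\ord y\ge\ord x$. Then $xz=\rho x-y-y'$ gives $\ord z\ge0$.

In case (b), we use the classical obstruction to pole expansions for this system \cite{TW}. With $q=x^2-2\sigma z$, the equations give
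\begin{equation}\label{lor}
q'+bq=(b-2\sigma)x^2,\qquad x''+(\sigma+1)x'=\{\sigma(\rho-1)+q/2\}x-x^3/2 .
\end{equation}
Suppose $\ord z<0$, and put $p=\ord x$. The first equation gives $\ord q\ge\min(0,2p+1)$. Hence $p<0$, since otherwise $z$ would have no pole, and $\ord q>2p$. The leading terms of the second equation now give $x=x_0t^{-1}+\cdots$ with $x_0^2=-4$. The first then gives $q=4(b-2\sigma)t^{-1}+\cdots$.

If $x=x_0t^{-1}(1+x_1t^\nu+\cdots)$ with $x_1\ne0$ and $0<\nu<1$, the coefficient of $t^{\nu-3}$ in the second equation gives $(\nu-1)(\nu-2)=6$, which is impossible. So $x=x_0t^{-1}(1+x_1t+\cdots)$, with $x_1$ possibly zero. The coefficient of $t^{-2}$ gives $-(\sigma+1)=2(b-2\sigma)+6x_1$. Therefore
\[
\Res(x^2e^{bt})=-4(2x_1+b)=-\tfrac43(3\sigma+b-1)\ne0 .
\]
But $(b-2\sigma)x^2e^{bt}=(qe^{bt})'$ by (\ref{lor}), a contradiction.

Thus $z$ is a constant $z_0$. Then $y=bz_0/x$, and $x$ is nonconstant. The equation for $y'$ becomes an identity in $x$:
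\[
-\sigma bz_0x^{-2}(bz_0/x-x)=(\rho-z_0)x-bz_0/x .
\]
The coefficients of $x^{-3}$ and $x$ give $z_0=0$ and $z_0=\rho$, which is impossible.

It follows that the equilibrium $e=(\sqrt{b(\rho-1)},\sqrt{b(\rho-1)},\rho-1)$ lies on no invariant curve or surface. Its characteristic polynomial is
\begin{equation}\label{char}
\lambda^3+(\sigma+b+1)\lambda^2+b(\sigma+\rho)\lambda+2b\sigma(\rho-1),
\end{equation}
so it is simple, and hence free. It also follows that the trajectories in Theorem 5 are Zariski dense, and so satisfy (A.3).

\subsubsection*{III\ \ Completion of the proof of Theorem 5}

Suppose $c^\top\beta$ has an efficient direct estimator, with $c\neq0$. The direction $a=(\dot\sigma,\dot\rho,\dot b)$ of Theorem 3 is nonzero, because the $\beta$-block of $\I^{-1}$ is invertible. Equation (\ref{iso}) holds both at $e$ and at the origin, which is also simple.

At the origin $A$ is block diagonal. One block is $-b$, and the other has trace $-(\sigma+1)$ and determinant $-\sigma(\rho-1)$. The diagonal blocks of (\ref{iso}) give
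\[
\dot b=\mu b,\qquad\dot\sigma=\mu(\sigma+1),\qquad\dot\sigma(\rho-1)+\sigma\dot\rho=2\mu\sigma(\rho-1).
\]
The trace at $e$ equals the trace at the origin, so (\ref{iso}) holds at $e$ with the same $\mu$. The coefficient $b(\sigma+\rho)$ in (\ref{char}) then has derivative $2\mu b(\sigma+\rho)$. With the first two equations this gives $\dot\rho=\mu(\rho-1)$. The third becomes $\mu(\rho-1)=0$. Hence $\mu=0$ and $a=0$, a contradiction. \qed

\subsubsection*{IV\ \ Proof of Theorem 6}

We apply Theorem 4 with $\beta^0=(2,1,1,-1,1,-1)$, for which
\[
x'=2-x-xz,\qquad y'=xz+y,\qquad z'=y+z .
\]
The equilibrium $e=(1,-1,1)$ has characteristic polynomial $\lambda^3-4\lambda+1$, so it is simple. Along its continuation, $\tr A=-\beta_1\beta_3\beta_5/(\beta_4\beta_6)-\beta_4-\beta_6$. This vanishes at $\beta^0$ but not identically, so $r$ is not constant. It remains to show that $e$ is free.

\emph{Curves.} On an invariant curve through $e$ we have $z\not\equiv0$ and $xz=z''-2z'+z$. In case (a) this gives $\ord x\ge0$. In case (b), suppose $p=\ord x<0$. Then $z=(2-x-x')/x$ has leading term $-p/t$, and integration by parts gives
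\[
0=\Res\,(xe^t)'=\Res\{(2-z''+2z'-z)e^t\}=-4\Res(ze^t)=4p,
\]
a contradiction. So $x\equiv1$. The equations then give $z\equiv1$ and $y\equiv-1$, and there is no such curve.

\emph{Surfaces.} Suppose $DP=\kappa P$ for polynomials $P\ne0$ and $\kappa$. Use the coordinates $x$, $q=x+y$ and $z$, with weights $2$, $2$ and $1$. Then $D=D_1+D_0+2\partial_x+2\partial_q$, where
\[
D_1=-xz\,\partial_x+(q-x)\partial_z,\qquad D_0=-x\,\partial_x+(q-2x)\partial_q+z\,\partial_z
\]
raise weights by $1$ and $0$. Hence $\kappa=\kappa_0+\kappa_1z$. The part $P_d$ of $P$ of highest weight satisfies $D_1P_d=\kappa_1zP_d$.

Each irreducible factor $Q$ of $P_d$ is weighted homogeneous and defines a surface invariant under $D_1$. If $Q$ is not a multiple of $x$ or $q$, this surface contains a nonconstant orbit of $D_1$ with $x\ne0$ and $q=q_0\neq0$. Along that orbit $x$ is nonconstant and $z^2/2+q_0\log x-x$ is constant, so $z$ is transcendental over $\C(x)$. Then $q-q_0$ divides $Q$, contrary to homogeneity. After scaling, $P_d=x^iq^j$ and $\kappa_1=-i$.

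The terms of weight $d$ give $D_1P_{d-1}+D_0P_d=\kappa_1zP_{d-1}+\kappa_0P_d$. Evaluate this at $(x,q,z)=(1,1,0)$, where $D_1$ vanishes. The result is $\kappa_0=-i-j$, so $\kappa(e)=-2i-j$.

The lowest order term in the Taylor expansion of $P$ at $e$ is an eigenfunction of the linearized vector field, with eigenvalue $\kappa(e)$. Hence $\kappa(e)$ is an integer combination of the roots of $\lambda^3-4\lambda+1$. This cubic is irreducible over $\mathbb Q$ and its roots sum to zero. Since $\kappa(e)$ is rational, averaging over the Galois group gives $\kappa(e)=0$. Thus $i=j=0$ and $P$ is constant. There is no invariant surface, so $e$ is free and Theorem 4 applies. \qed

\end{document}
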